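\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{mathrsfs}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}
\usepackage[paper=a4paper, left=1.5in, right=1.5in, top=1.6in, bottom=1.4in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\p}[1]{\mathbb{P}\left( #1 \right)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Extremal-weight structures with independent symmetric weights: a counting proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cheng, Liu, Tkocz and Xu found the typical weight of the heaviest perfect matching in a complete bipartite graph, and of the heaviest spanning tree, Hamilton cycle, path between two given vertices and copy of a fixed balanced graph in a complete graph. The edge weights are i.i.d.\ and symmetric, with a finite exponential moment and regular tails. Their proof invokes five threshold theorems for random graphs. We give one short, self-contained proof of all five results under the same assumptions. It uses a single step of the fragment argument of Park and Pham, and only crude counts of the structures.
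\end{abstract}

\maketitle

\section{Introduction}

How heavy is the heaviest matching, tree or cycle in a complete graph with independent random edge weights? For the assignment problem with Gaussian weights, the asymptotic value of the expected optimum was found by Mordant and Segers in \cite{MS} and by Lifshits and Tadevosian in \cite{LT1}, with a greedy construction (see \cite{LT2, Mo} for more general weights). Cheng, Liu, Tkocz and Xu in \cite{CLTX} treated five optimisation problems, for all symmetric weights with an exponential moment whose tails match Chernoff's bound on the logarithmic scale. Their upper bounds are union bounds. For the lower bounds, they look for a structure made entirely of heavy edges, and each problem then calls for its own theorem on random graphs: the thresholds for perfect matchings \cite{ER}, connectivity \cite{ER0}, Hamiltonicity \cite{KSz}, Hamilton-connectedness \cite{BFF} and balanced subgraphs \cite{ER1}.

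This note gives a proof which needs none of these theorems and constructs none of the structures. To first order, it is enough that \emph{almost all} edges of a structure be heavy. The existence of such a structure follows, in all five problems at once, from a double counting argument that takes a few lines. It is the basic step in the proof of the Kahn--Kalai conjecture by Park and Pham in \cite{PP}, which builds on \cite{ALWZ, FKNP}. We prove that step in full, and we do not need to iterate it.

\section{Results}

We keep the terminology of \cite{CLTX}. For a symmetric random variable $X$, put
\[
\Lambda(s) = \log \E e^{sX}, \qquad \Lambda_*(t) = \sup_{s \in \R}\{st - \Lambda(s)\},
\]
and $\Lambda_*^{-1}(y) = \inf\{t \geq 0 : \Lambda_*(t) \geq y\}$. The rate function $\Lambda_*$ is convex and nonnegative, with $\Lambda_*(0) = 0$. For independent copies $X_1, \dots, X_k$ of $X$, Chernoff's inequality reads
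\begin{equation}\label{eq:cher}
\p{X_1 + \dots + X_k > kt} \leq e^{-k\Lambda_*(t)}, \qquad t > 0.
\end{equation}
A symmetric $X$ is \emph{good} if $\Lambda$ is finite near $0$ and $X$ has \emph{regular tails}, meaning that either $X$ is bounded or
\begin{equation}\label{eq:reg}
\p{X > t} = \exp\big(-(1+o(1))\Lambda_*(t)\big), \qquad t \to \infty.
\end{equation}

Throughout, $\mathscr{C}_n$ is a family of subsets of a finite set $E_n$, the weights $(X_e)_{e \in E_n}$ are independent copies of $X$, and
\[
W_n = \max_{H \in \mathscr{C}_n} \sum_{e \in H} X_e.
\]
Graphs are identified with their edge sets. We write $W_n = (1+o(1))w_n$ w.h.p.\ (with high probability) if $\p{|W_n - w_n| \leq \e w_n} \to 1$ for every $\e > 0$. Our goal is to prove the following two theorems.

\begin{theorem}[\cite{CLTX}]\label{thm:assign}
If $X$ is good and $\mathscr{C}_n$ consists of the perfect matchings of $K_{n,n}$, then
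\[
W_n = (1+o(1))n\Lambda_*^{-1}(\log n) \qquad \text{w.h.p.}
\]
\end{theorem}

A graph with $v$ vertices and $\ell \geq 1$ edges has \emph{density} $d = \ell/v$. It is \emph{balanced} if no subgraph has a larger density.

\begin{theorem}[\cite{CLTX}]\label{thm:rest}
Let $X$ be good. If $\mathscr{C}_n$ consists of
\begin{enumerate}[(a)]
\item the spanning trees of $K_n$, or
\item the Hamilton cycles of $K_n$, or
\item the paths in $K_n$ joining the vertices $1$ and $2$,
\end{enumerate}
then $W_n = (1+o(1))n\Lambda_*^{-1}(\log n)$ w.h.p. If $\mathscr{C}_n$ consists of
\begin{enumerate}[(a)]
\item[(d)] the copies in $K_n$ of a fixed balanced graph $H_0$ of density $d$ with $\ell$ edges,
\end{enumerate}
then $W_n = (1+o(1))\ell\Lambda_*^{-1}(d^{-1}\log n)$ w.h.p.
\end{theorem}

Both are instances of one statement about set families.

\begin{theorem}\label{thm:count}
Let $X$ be good and let every member of $\mathscr{C}_n$ have at most $\ell = \ell_n \geq 1$ elements. Suppose that there are $N = N_n \to \infty$ and a constant $L \geq 1$ such that, for large $n$, we have $|E_n| \leq N^L$ and
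\begin{enumerate}[(A)]
\item at least $(N/L)^\ell$ members of $\mathscr{C}_n$ have exactly $\ell$ elements,
\item each set $T \subseteq E_n$ is contained in at most $L^\ell N^{\ell - |T|}$ members of $\mathscr{C}_n$.
\end{enumerate}
Then
\[
W_n = (1+o(1))\ell\Lambda_*^{-1}(\log N) \qquad \text{w.h.p.}
\]
\end{theorem}

Conditions (A) and (B) give a loose form of the \emph{spread} condition of \cite{ALWZ, FKNP}, which was used in \cite{FKNP} to bound minima with uniform $[0,1]$ weights up to constant factors. The slack $L^\ell$ is what makes them easy to check. In a related direction, Barvinok and Samorodnitsky showed in \cite{BS} that for logistic weights, the cardinality of a family of $\ell$-sets alone determines the expected maximum to first order, provided that it is superexponential in $\ell$.

Our proof also gives the expectation, which in \cite{CLTX} was derived for Gaussian weights from the concentration of measure.

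\begin{corollary}\label{cor:mean}
Under the assumptions of any of Theorems \ref{thm:assign}--\ref{thm:count}, the asymptotic formula stated for $W_n$ holds for $\E W_n$ as well. This includes standard Gaussian weights, for which $\Lambda_*^{-1}(y) = \sqrt{2y}$.
\end{corollary}

\section{Proofs}

\subsection{Overview}
Lemma \ref{lm:tails} collects what we need about the weights. Lemma \ref{lm:frag} takes the place of the five threshold theorems. Together they give Theorem \ref{thm:count}, and two counts then give Theorems \ref{thm:assign} and \ref{thm:rest}. If $X = 0$ a.s., then both $W_n$ and $\Lambda_*^{-1}$ vanish, so we exclude this case from now on.

\subsection{Regular tails}
As in \cite{CLTX}, the tail estimates come from convexity.

\begin{lemma}\label{lm:tails}
Let $X$ be good and $a = \Lambda_*^{-1}(\log N)$. For large $N$, we have $0 < a < \infty$ and
\begin{equation}\label{eq:up}
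\p{X_1 + \dots + X_k > xa} \leq N^{-x} \qquad \text{whenever } x > k.
\end{equation}
Moreover, $N\,\p{X > \theta a} \to \infty$ as $N \to \infty$, for every fixed $\theta \in (0,1)$.
\end{lemma}

\begin{proof}
By convexity, $\Lambda_*(t)/t$ is nondecreasing on $(0,\infty)$, and hence so is $\Lambda_*$. Let $A = \operatorname{ess\,sup} X \in (0,\infty]$. The function $\Lambda_*$ is finite on $[0,A)$ by \eqref{eq:cher}. It is infinite on $(A,\infty)$, as $\Lambda(s) \leq sA$ for $s > 0$, and it tends to infinity, as $\Lambda$ is finite near $0$. Thus $a$ is finite, $a \leq A$ and $a \to A$.

We have $\Lambda_* < \log N$ on $(0,a)$ and $\Lambda_* \geq \log N$ on $(a,\infty)$. Comparing $\Lambda_*(t)/t$ at $t = ua$ with its one-sided limits at $a$ gives
\[
\Lambda_*(ua) \geq u\log N \quad (u > 1), \qquad \Lambda_*(ua) \leq u\log N \quad (0 < u < 1).
\]
The first bound with $u = x/k$ turns \eqref{eq:cher} into \eqref{eq:up} (which is trivial for $k = 0$). If $A = \infty$, the second bound and \eqref{eq:reg} give $\p{X > \theta a} \geq N^{-\theta - o(1)}$. If $A < \infty$, then $\p{X > \theta a} \geq \p{X > \theta A}$, a positive constant.
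\end{proof}

\subsection{Fragments}
The next lemma says when a random set nearly contains a member of a given family. The idea of its proof is due to Park and Pham (compare Lemma 2.1 in \cite{PP}).

\begin{lemma}\label{lm:frag}
Let $\mathscr{F}$ be a nonempty family of $\ell$-element subsets of a finite set $E$. For $T \subseteq E$, let $r(T)$ be the fraction of its members that contain $T$. Let $G \subseteq E$ include each element independently with probability $p > 0$. Then, for $0 \leq m < \ell$,
\[
\p{|H \setminus G| > m \text{ for all } H \in \mathscr{F}} \leq 2^\ell \max_{|T| > m} r(T)p^{-|T|}.
\]
\end{lemma}

\begin{proof}
For each $S \subseteq E$, fix a member $\phi(S)$ of $\mathscr{F}$ contained in $S$, with $\phi(S) = \varnothing$ if there is none. Let $\mathcal{B}$ be the event in question and suppose that it occurs. Given $H \in \mathscr{F}$, take a minimal $T \subseteq H$ such that $G \cup T$ contains a member of $\mathscr{F}$. The set $\phi(G \cup T) \setminus G$ is a subset of $T$ with the same property, so it equals $T$. Thus every $H \in \mathscr{F}$ contains a set $T$ with $|T| > m$ and $T \subseteq \phi(G \cup T)$, which shows that
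\[
\1_{\mathcal{B}} \leq \sum_{|T| > m} r(T)\1_{\{T \subseteq \phi(G \cup T)\}}.
\]
For a fixed $T$, the set $G \cup T$ has the law of $G$ conditioned on $T \subseteq G$. This condition has probability $p^{|T|}$ and is implied by $T \subseteq \phi(G)$. Taking expectations therefore yields
\[
\p{\mathcal{B}} \leq \sum_{|T| > m} r(T)p^{-|T|}\,\p{T \subseteq \phi(G)}.
\]
Finally, $\sum_T \p{T \subseteq \phi(G)} = \E 2^{|\phi(G)|} \leq 2^\ell$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:count}}
Let $a = \Lambda_*^{-1}(\log N)$. By (B) with $T = \varnothing$, we have $|\mathscr{C}_n| \leq (LN)^\ell$, so \eqref{eq:up} and the union bound give
\begin{equation}\label{eq:union}
\p{W_n > u\ell a} \leq (LN^{1-u})^\ell, \qquad u > 1.
\end{equation}
This tends to $0$ for every fixed $u > 1$, which is the upper bound.

For the lower bound, fix $\e \in (0,1)$ and let $G = \{e \in E_n : X_e > (1-\e)a\}$. By Lemma \ref{lm:tails}, $p = \p{X > (1-\e)a}$ satisfies $pN \to \infty$. Apply Lemma \ref{lm:frag} with $m = \e\ell$ to the family $\mathscr{F}$ of the $\ell$-element members of $\mathscr{C}_n$. By (A) and (B), we have $r(T) \leq L^{2\ell}N^{-|T|}$. So, for large $n$, some $H \in \mathscr{F}$ has at most $\e\ell$ elements outside $G$, except with probability at most
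\[
\big(2L^2(pN)^{-\e}\big)^\ell \to 0.
\]
By symmetry and \eqref{eq:up}, all weights are at least $-2La$, except with probability at most $|E_n|N^{-2L} \to 0$. Summing the weights in $H$, we get
\[
W_n \geq \big((1-\e)^2 - 2L\e\big)\ell a \qquad \text{w.h.p.}
\]
Since $\e$ is arbitrary, the proof is complete. \hfill$\square$

\subsection{Proof of Theorems \ref{thm:assign} and \ref{thm:rest}}
We check the assumptions of Theorem \ref{thm:count}, with $E_n$ the edge set of $K_{n,n}$ or $K_n$ and $n \geq 3$. In both cases $|E_n| \leq n^2$.

\emph{Matchings and cases (a), (b), (c).} Take $N = n$, with $\ell = n$ for matchings and cycles, and $\ell = n-1$ for trees and paths. There are $n!$ matchings. There are $(n-2)!$ Hamilton paths from $1$ to $2$; these are spanning trees, and adding the edge $\{1,2\}$ turns them into distinct Hamilton cycles. So each family has at least $(n-2)! \geq n!/n^2 \geq n^ne^{-2n}$ members with $\ell$ edges. The number of \emph{all} sets of at most $\ell$ edges that contain $T$ is at most
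\begin{equation}\label{eq:all}
\sum_{0 \leq j \leq \ell - |T|} \frac{n^{2j}}{j!} \leq n^{\ell - |T|}\sum_{j \geq 0}\frac{n^j}{j!} = e^n n^{\ell - |T|}.
\end{equation}
Since $\ell \leq n \leq 2\ell$, we can take $L = e^4$.

\emph{Case (d).} Let $H_0$ have $v$ vertices and take $N = n^{1/d}$, so that $N^\ell = n^v$ and $|E_n| \leq N^{2d} \leq N^v$. Being balanced, $H_0$ has no isolated vertices, so its copies give at least $\binom{n}{v} \geq v^{-v}N^\ell$ distinct edge sets. If $T$ lies in a copy and touches $j$ vertices, then $j \geq |T|/d$, again because $H_0$ is balanced. A copy containing $T$ is determined by its other $v-j$ vertices and a labelling of its vertices by those of $H_0$. Hence there are at most $v!\,n^{v-j} \leq v!\,N^{\ell - |T|}$ such copies, and we can take $L = v^v$. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:mean}}
It suffices to treat the setting of Theorem \ref{thm:count}. By symmetry, $\p{W_n < -t} \leq \p{W_n > t}$. For large $n$ we have $N \geq \max\{L, e\}$, so \eqref{eq:union} gives $\p{|W_n| > u\ell a} \leq 2e^{2-u}$ for all $u \geq 2$. The variables $W_n/(\ell a)$ are thus uniformly integrable. They tend to $1$ in probability, so their means tend to $1$. \hfill$\square$

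\section{Final remarks}

\subsection{Conclusion}
The count \eqref{eq:all} ignores the shape of the structures, and this explains why four different problems have the same answer. For good weights and a fixed $c > 0$, it shows that \emph{every} family of at least $(cn)^n$ subgraphs of $K_n$ with $n$ edges each has $W_n = (1+o(1))n\Lambda_*^{-1}(\log n)$ w.h.p.

\subsection{Higher dimensions}
The same count handles the axial assignment problem in a fixed dimension $k \geq 2$. Here $E_n = \{1,\dots,n\}^k$, and $\mathscr{C}_n$ consists of the $(n!)^{k-1}$ sets of $n$ points no two of which agree in any coordinate. Theorem \ref{thm:count} applies with $\ell = n$, $N = n^{k-1}$ and $L = e^{k-1}$. For good weights it gives $W_n = (1+o(1))n\Lambda_*^{-1}((k-1)\log n)$ w.h.p.

\subsection{Limitations}
Our argument does not produce a spanning structure all of whose edges are heavy, as the threshold theorems do. Nor does it provide an efficient algorithm. For matchings alone, the greedy method of \cite{MS, LT1, LT2, Mo} is also elementary, is efficient and does not require symmetry.

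\end{document}
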